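# Gain-Scheduled Regret Optimal Control Is a Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives necessary and sufficient convex conditions for regret optimal control of discrete-time linear plants that depend on a measured parameter. The baseline is the optimal non-causal controller, which knows the entire disturbance and the entire parameter trajectory. Assume that the cost is coercive. Then a regret level is achieved, with a margin, by some causal output-feedback controller, linear or not, if and only if two parameter-dependent functions satisfy three convex conditions. The controller needs only twice as many states as the plant, together with a finite window of the parameter. Quadratic functions correspond exactly to linear controllers, and these can be strictly worse. For switched plants, and for polynomial plants under mild regularity assumptions, a sequence of semidefinite programs reaches every achievable level. For linear fractional models the conditions become one finite set of linear matrix inequalities. These are also necessary, among linear fractional controllers, when the uncertainty blocks are arbitrary causal linear contractions. No spectral factorization is used. Two examples are solved in closed form.

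## I. Introduction

This paper studies output-feedback design for a discrete-time linear plant whose dynamics are not known at design time but are measured during operation. Performance is judged by regret: the cost of the controller is compared, disturbance by disturbance, with the smallest cost achievable in hindsight.

Two lines of earlier work are closest. The first is regret optimal control. For a known plant, a spectral factorization of the non-causal cost reduces additive regret and competitive ratio problems to $H_\infty$ or Nehari problems [3]–[5]. Time-varying plants are covered when their dynamics are known in advance [3], [4]. Liu and Seiler [1] unified these criteria and added model uncertainty, with a baseline designed on the nominal plant. They asked for a baseline that also knows the true plant, and suggested gain scheduling [8] as a tool. The obstacle is that the spectral factor then depends on the uncertainty in a non-rational way. Their later paper [2] treats constant real parameters by linearizing this factor and applying DK-iteration. The resulting design is non-convex, and its example slightly exceeds the computed bound. Baselines that know the plant also appear in finite-horizon scenario designs [6] and in performance bounds for predictive control [7].

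The second line is gain-scheduled $H_\infty$ control. Linear matrix inequalities (LMIs) characterize linear controllers for linear fractional models [8], [9]. Path-dependent LMIs do so for switched plants [10], [11]. For nonlinear controllers, the general theory offers necessary conditions based on two ordered storage functions [12], sufficient conditions based on certainty equivalence [13], and exact dynamic programs over information states [14].

The main contribution is an exact convex characterization of gain-scheduled regret over **all** causal controllers (Theorem 1). It assumes a coercive cost, and it interprets the regret bound with a margin that also enforces stability. It covers every parameter preview and every point of the regret trade-off in [1] at which the baseline has positive weight. The unknowns are functions, so the problem is infinite-dimensional in general. Theorem 2 shows that, for polynomial plants with regular parameter constraints, semidefinite programs reach every achievable level. Theorem 3 gives a finite LMI for linear fractional models, which is the regret counterpart of [8].

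Three ideas are involved.

1. The baseline is represented by a second copy of the plant with a free input. This replaces the spectral factor.
2. The storage function is conjugated in the plant state only, and not in the baseline state. This makes the conditions convex.
3. The classical requirement that one storage function dominate the other is replaced by the requirement that their difference be *convex*. This closes the gap between necessity and sufficiency for nonlinear controllers.

The first idea parallels the joint online/offline potentials of competitive analysis, as in [15]. The second extends a partial matrix inversion used in multi-objective LMI design [16] and the conjugate Lyapunov functions of [17]. We are not aware of an earlier exact condition of the third kind, even for the $\ell_2$ gain. The converse proofs build on the required supply [18] and on lossless scaling arguments [19]–[21].

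The controllers in this paper measure the parameter, or contain copies of the uncertainty. Those in [1], [2] do not, and we make no claim that their problem is convex.

## II. Gain-Scheduled Regret Optimal Control

### A. Notation

The Euclidean norm is $|\cdot|$. The norm on the space $\ell_2$ of two-sided real sequences is $\|\cdot\|$. A quadratic form $X(z)=z^\top Xz$ is identified with its symmetric matrix. A function $F$ is called *homogeneous* if $F(cz)=c^2F(z)$ for every real $c$.

We use the following multiplier theorem [22, Cor. 28.2.2]. Let $F$ be a finite concave function on an affine space, and let $h$ be an affine map. If $F\le0$ on the nonempty set $\{h=0\}$, then there is a vector $u$ such that $F+2u^\top h\le0$ everywhere.

### B. Problem Formulation

The plant is
$$
\begin{bmatrix}x_{t+1}\\ e_t\\ y_t\end{bmatrix}
=\begin{bmatrix}A&B_d&B_u\\ C_e&D_{ed}&D_{eu}\\ C_y&D_{yd}&0\end{bmatrix}(\rho_t)
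\begin{bmatrix}x_t\\ d_t\\ u_t\end{bmatrix}
+\begin{bmatrix}n_t\\0\\0\end{bmatrix}. \tag{1}
$$
Here $x_t\in\mathbb R^{n_x}$ is the state, $d$ the disturbance, $u$ the control, $e$ the error and $y$ the measurement. The input $n$ is used only to express internal stability.

The matrices are continuous on a compact set $\mathcal P$. A parameter trajectory is *admissible* if $\rho_{t+1}\in S(\rho_t)\subseteq\mathcal P$ for all $t\in\mathbb Z$. Every point of $\mathcal P$ is assumed to have a successor and a predecessor. This includes constant parameters, rate bounds and switching graphs.

The cost of the optimal non-causal controller is
$$
J^o(\rho,d):=\inf\{\|e\|^2:\ (x,u)\in\ell_2\text{ solves (1) with }n=0\}.
$$

**Assumption 1 (coercive cost).** There is a constant $c$ such that $\|(x,u)\|\le c\,\|(e,n)\|$ for every admissible $\rho$ and every $\ell_2$ solution of (1) with $d=0$.

This holds if $e$ penalizes all of $x$ and $u$. For a time-invariant plant it is the rank condition on the unit circle used in [1].

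A *controller with preview* $\ell\ge0$ is any family of maps $u_t=K_t(y_{\le t},\rho_{\le t+\ell})$ with $K_t(0,\cdot)=0$. Ordinary gain scheduling is $\ell=0$. No continuity or finite memory is required. The controller is *linear* if each $K_t$ is linear in $y$. The inputs $d,n\in\ell_2$ vanish before some arbitrary time, and the loop is at rest until then.

**Definition 1.** Let $\gamma_d\ge0$ and $\gamma_J>0$. A controller achieves *$(\gamma_d,\gamma_J)$-regret* if there is $\epsilon>0$ such that, for all admissible $\rho$ and all $d,n$, the closed-loop signals lie in $\ell_2$ and
$$
\|e\|^2+\epsilon\|(x,u,d)\|^2\le\gamma_d^2\|d\|^2+\gamma_J^2J^o(\rho,d)+\epsilon^{-1}\|n\|^2. \tag{2}
$$

As in [1], $\gamma_J=1$ gives additive regret and $\gamma_d=0$ gives the competitive ratio. For a linear controller, superposition shows that (2) has its usual meaning: the gain from $(d,n)$ to $(x,u)$ is uniformly bounded, and the regret bound holds for $n=0$ with a uniform margin.

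### C. Convex Synthesis Conditions

Fix one time step and one value of $\rho$. The plant and the baseline are driven by the same disturbance:
$$
\begin{aligned}
x^+&=Ax+B_dd+B_uu,& e&=C_ex+D_{ed}d+D_{eu}u,& y&=C_yx+D_{yd}d,\\
\bar x^+&=A\bar x+B_dd+B_u\bar u,& \bar e&=C_e\bar x+D_{ed}d+D_{eu}\bar u.
\end{aligned}
$$
Write $z=(x,\bar x)$ and $z^+=(x^+,\bar x^+)$. Define the per-step budget
$$
b:=\gamma_d^2|d|^2+\gamma_J^2|\bar e|^2 .
$$
Since $J^o$ is an infimum, the regret bound says that $\|e\|^2\le\sum_tb_t$ for *every* baseline trajectory.

Introduce dual variables $p$ and $f$, of the same sizes as $x$ and $e$, and set
$$
p^-:=A^\top p+C_e^\top f,\qquad g:=B_d^\top p+D_{ed}^\top f,\qquad h:=B_u^\top p+D_{eu}^\top f .
$$
Then
$$
p^\top x^++f^\top e=(p^-)^\top x+g^\top d+h^\top u. \tag{3}
$$

The unknowns are a quadratic form $X(z)$ and a homogeneous function $W(p,\bar x)$. Their values at the next step are $X_+$ and $W_+$. The synthesis conditions, with margin $\delta>0$, are as follows.

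**(C1)** Whenever $u=0$ and $y=0$,
$$X_+(z^+)-X(z)+|e|^2-b\le-\delta|(z,d,\bar u)|^2 .$$

**(C2)** Whenever $h=0$,
$$W_+(p,\bar x^+)-W(p^-,\bar x)+2g^\top d-|f|^2-b\le-\delta|(p,f,\bar x,d,\bar u)|^2 .$$

**(C3)** The function $\Theta(z,p)-\delta|(z,p)|^2$ is convex, where
$$\Theta(z,p):=X(z)-2p^\top x-W(p,\bar x).$$
The same holds for the function $\Theta_+$ formed from $(X_+,W_+)$.

**Definition 2.** A *certificate* with memory $L$ and preview $\ell$ assigns a pair $(X_t,W_t)$ to each admissible window $(\rho_{t-L},\dots,\rho_{t+\ell-1})$. The pairs must be uniformly bounded on the unit sphere. Along every admissible trajectory, $(X_t,W_t)$ and $(X_{t+1},W_{t+1})$ must satisfy (C1)–(C3) at $\rho_t$, with a common margin.

These constraints are jointly convex in $(X,W,\gamma_d^2,\gamma_J^2,\delta)$. In particular, the trade-off between $\gamma_d$ and $\gamma_J$ can be traced without bisection.

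**Theorem 1.** Let Assumption 1 hold, and fix $\gamma_d\ge0$, $\gamma_J>0$ and $\ell\ge0$. The following are equivalent.

A) Some controller with preview $\ell$ achieves $(\gamma_d,\gamma_J)$-regret.

B) There is a certificate with preview $\ell$ and some finite memory $L$.

C) For some finite $L$, this regret is achieved by a controller of the form
$$(q_{t+1},u_t)=k(q_t,y_t;\rho_{t-L},\dots,\rho_{t+\ell}),\qquad q_t\in\mathbb R^{2n_x}.$$

The equivalence also holds if the controllers in A) and C) are required to be linear and every $W_t$ in B) is required to be quadratic. In that case (C1)–(C3) are LMIs.

The implication C)→A) is immediate. Section II-D proves B)→C), and Appendix A proves A)→B). The latter uses the next lemma, which also explains the conditions. Define
$$
\sigma:=|e|^2-b+\delta|(z,d,\bar u,u)|^2 .
$$

**Lemma 1.** Let $X,X_+$ be quadratic forms and $V,V_+$ homogeneous functions of $z$. Assume the following for some $\delta,M>0$.

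- **(P1)** $X_+(z^+)+\sigma\le X(z)$ whenever $u=0$ and $y=0$.
- **(P2)** $\inf_u\{V_+(z^+)+\sigma\}\le V(z)$ for all $(z,d,\bar u)$.
- **(P3)** $X-V$ is convex and $\delta|x|^2-M|\bar x|^2\le V(z)\le X(z)\le M|z|^2$. The same holds for $(X_+,V_+)$.

Let $W(p,\bar x):=\inf_x\{V(x,\bar x)-2p^\top x\}$, and define $W_+$ likewise. Then for some $\kappa>0$, the pairs $(X+\kappa|z|^2,\ W-\kappa|p|^2)$ and $(X_++\kappa|z|^2,\ W_+-\kappa|p|^2)$ satisfy (C1)–(C3) with margin $\kappa$. This margin, and a bound on $W$ over the unit sphere, depend only on $\delta$, $M$ and a bound on the plant matrices.

*Proof.* By (P3),
$$-|p|^2/\delta-M|\bar x|^2\le W(p,\bar x)\le-|p|^2/M+M|\bar x|^2 ,$$
and similarly for $W_+$. Hence the gap $G(z,p):=V_+(z)-2p^\top x-W_+(p,\bar x)$ satisfies both $G\ge0$ and $G\ge|p|^2/(2M)-2M|z|^2$.

The vectors $z^+$ and $e$ are linear in $(z,d,\bar u,u)$. So there is $\delta'>0$ with
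$$
G(z^+,p)+|e-f|^2+\delta|(z,d,\bar u,u)|^2\ge\delta'|(p,f,\bar x,d,\bar u)|^2 .
$$
Suppose $h=0$. This inequality and (3) give, for every $u$,
$$
V_+(z^+)+\sigma\ge W_+(p,\bar x^+)+2(p^-)^\top x+2g^\top d-|f|^2-b+\delta'|(p,f,\bar x,d,\bar u)|^2 .
$$
The right side does not involve $u$, so by (P2) it is at most $V(x,\bar x)$. Subtract $2(p^-)^\top x$ and minimize over $x$. This gives (C2) with margin $\delta'$. Condition (C1) is (P1).

Next, the convex function $X-V$ is the supremum of its affine minorants $a$. Put $I_a:=X-a$, so that $V=\inf_aI_a$. Then
$$
\Theta(z,p)=\sup_a\Big\{a(z)+\Big[I_a(x,\bar x)-2p^\top x-\min_{x'}\big(I_a(x',\bar x)-2p^\top x'\big)\Big]\Big\}.
$$
The minimum exists because $X(x,0)\ge\delta|x|^2$. Each bracket is a nonnegative quadratic polynomial in $(z,p)$, and is therefore convex. Thus $\Theta$ is convex.

Finally, the $\kappa$ terms add $\kappa|(z,p)|^2$ to $\Theta$, and they change the margins in (C1) and (C2) by $O(\kappa)$. ∎

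Condition (P1) is an estimation inequality. Condition (P2) is a control inequality for a controller that sees everything, including the baseline. If $V$ is quadratic, convexity of $X-V$ is the classical coupling $V\le X$. In general it is stronger, and Section IV-A shows that the difference matters.

### D. Output Feedback Control Design

Given $(X,W)$ satisfying (C3), define
$$
H(z):=\min_p\Theta(z,p),\qquad a_q(z):=2q^\top z+\min_{z'}\{H(z')-2q^\top z'\}.
$$
The function $H$ is convex and homogeneous, with $H(z)\ge\delta|z|^2$. The function $a_q$ is its largest affine minorant with slope $2q$, and $a_0=0$. The controller state is $q$, and the closed-loop storage function is
$$
\mathcal X(z,q):=X(z)-a_q(z)\ \ge\ X(z)-\Theta(z,0)=W(0,\bar x). \tag{4}
$$
Define $H_+$ and $\mathcal X_+$ from $(X_+,W_+)$ in the same way.

**Lemma 2.** Assume (C1)–(C3). There is a map $(q,y)\mapsto(q^+,u)$, sending zero to zero, such that
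$$
\mathcal X_+(z^+,q^+)+|e|^2-b\le\mathcal X(z,q) \tag{5}
$$
for every $(z,d,\bar u)$ that produces the measurement $y$. If $W$ and $W_+$ are quadratic, the map can be chosen linear.

*Proof.* Fix $q$ and a possible measurement $y$. Let $\omega=(z,d,\bar u)$ range over the affine set that produces $y$. For each fixed $u$, the function
$$
Q(\omega;u):=X_+(z^+)+|e|^2-b-X(z)+a_q(z)
$$
is strongly concave on this set, by (C1). By (C3),
$$
F:=Q(\omega;u)-\Theta_+(z^+,p)-|e-f|^2
$$
is concave in $(\omega,p,f)$. Expanding with (3) gives
$$
F=W_+(p,\bar x^+)+2(p^-)^\top x+2g^\top d-|f|^2-b-X(z)+a_q(z)+2u^\top h .
$$
Only the last term involves $u$. When $h=0$, (C2) gives
$$F\le a_q(z)-\Theta(z,p^-)\le0 .$$
The multiplier theorem therefore provides $u$ such that $F\le0$ for all $(\omega,p,f)$. This multiplier is the control input. Maximizing over $(p,f)$ yields
$$Q(\omega;u)\le H_+(z^+)\quad\text{for all }\omega .$$

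Now apply the multiplier theorem to the concave function $Q(\omega;u)-H_+(z')$ with the constraint $z'-z^+=0$. It provides $q^+$ such that
$$
Q(\omega;u)-2(q^+)^\top z^+\le H_+(z')-2(q^+)^\top z'\quad\text{for all }\omega,z' .
$$
Minimizing over $z'$ gives (5). If $q=0$ and $y=0$, then $u=0$ and $q^+=0$ satisfy (5) by (C1).

If $W$ and $W_+$ are quadratic, both problems are strongly concave quadratic programs with equality constraints. Their optimality conditions are solvable linear systems, with right sides linear in $(q,y)$ and $(q,y,u)$ respectively. The minimum-norm solutions give a linear map. ∎

This proof uses no property of the baseline except that $\bar x^+$ is linear, and $b$ quadratic, in $(\bar x,d,\bar u)$.

**Remark 1 (perturbations).** By (C3) and boundedness, the functions $W$ in a certificate are uniformly Lipschitz on bounded sets. By homogeneity, (C1) and (C2) need only be checked on unit vectors. They therefore survive small changes of the data with half the margin, provided that each unit vector satisfying the new constraint ($y=0$ or $h=0$) is close to a vector satisfying the old one.

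For $h=0$ this proviso is automatic. Indeed, Assumption 1 with $x=0$ and an impulse $u$ shows that the matrix $[B_u^\top\ D_{eu}^\top]^\top$ is bounded below, uniformly in $\rho$.

*Proof of B)→C) in Theorem 1.* Enlarge the plant as follows. Append $\epsilon^{1/2}(x,u,d)$ to the error $e$. Treat $\tilde n:=\epsilon^{-1/2}n$ as an additional disturbance, and add $|\tilde n|^2$ to $b$. Leave the baseline equations unchanged.

The new matrix entries are $O(\epsilon^{1/2})$. With these entries set to zero, the certificate remains valid with margin $\min(\delta,1)$. By Remark 1, it is valid for the enlarged plant when $\epsilon$ is small.

Apply the map of Lemma 2 for the enlarged plant at every step, starting from $q=0$. At time $t$ it uses only $\rho_{t-L},\dots,\rho_{t+\ell}$.

Take any $\ell_2$ baseline trajectory. Before the inputs start we have $x_t=0$ and $q_t=0$, so the storage tends to zero as $t\to-\infty$. Summing (5) and using (4) gives, for the enlarged plant,
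$$
\sum_{t<T}\big(|e_t|^2-b_t\big)\le-W_T(0,\bar x_T).
$$
The right side tends to zero as $T\to\infty$. With $d=0$ and the zero baseline, this shows that (1) has an $\ell_2$ solution for every $n$. Taking $n=B_dd$ shows that baseline trajectories exist for every $d$. The infimum over these trajectories gives (2). ∎

The controller thus solves two small convex programs at each step. The next theorem, proved in Appendix B, shows that the certificate can be found by semidefinite programming.

**Theorem 2.** In addition to the hypotheses of Theorem 1, assume that:

1. the plant matrices are polynomial in $\rho$;
2. $\mathcal P$ and the graph of $S$ are defined by finitely many non-strict polynomial inequalities;
3. $S$ is continuous in the Hausdorff metric;
4. the rank of $[C_y\ D_{yd}]$ is locally constant on $\mathcal P$.

Then A) holds if and only if there is a certificate of the following form, with (C1)–(C3) verified by sum-of-squares identities. The form $X$ is polynomial in the window, and
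$$W(\zeta)=\pi(\zeta)/|\zeta|^{2m},\qquad \zeta=(p,\bar x),$$
where $\pi$ is a form of degree $2m+2$ whose coefficients are polynomial in the window. For fixed memory and degrees, the search for such a certificate is a semidefinite program.

Conditions 1–4 can be arranged for every plant that switches among finitely many modes. Conditions 2 and 3 hold for a box of parameters with componentwise rate bounds.

## III. Regret Optimal Control with Linear Fractional Uncertainty

### A. Problem Formulation

Now let the plant be time-invariant, with the additional channels $w=\Delta v$ used in [1]. The uncertainty set $\boldsymbol\Delta$ consists of the operators
$$\Delta=\operatorname{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_s}\otimes\Delta_s),$$
where each $\Delta_i$ is a causal linear contraction on $\ell_2(\mathbb R^{m_i})$. Rectangular blocks are padded with zeros. This set contains the unstructured time-invariant uncertainty of [1], the constant parameters of [2], and time-varying real parameters.

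Stack $\xi_t=(x_t,w_t)$ and $\xi_t^+=(x_{t+1},v_t)$. The plant then has the one-step form of Section II-C, with constant matrices and with $\xi$ in place of $x$. The loop is closed by
$$\xi=\Lambda\xi^+,\qquad\Lambda:=\operatorname{diag}(\text{unit delay},\Delta).$$
The baseline cost $J^o(\Delta,d)$ is the infimum of $\|e\|^2$ over all $\ell_2$ solutions. Assumption 1 takes the following form.

**Assumption 2.** There is $c$ such that $\|(\xi,u)\|\le c\,\|(e,\ \xi-\Lambda\xi^+)\|$ for all $\Delta\in\boldsymbol\Delta$ and all $(\xi,u)\in\ell_2$, where $e$ and $\xi^+$ are computed with $d=0$.

A *linear fractional controller* is a constant linear map $(q,y)\mapsto(q^+,u)$ with $q=\Lambda_Kq^+$. Here $\Lambda_K$ contains any finite number of unit delays and copies of the $\Delta_i$. Let $\mathcal A$ be the closed-loop matrix from $(\xi,q)$ to $(\xi^+,q^+)$.

**Definition 3.** Such a controller achieves *$(\gamma_d,\gamma_J)$-regret on $\boldsymbol\Delta$* if both of the following hold.

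1. $I-\operatorname{diag}(\Lambda,\Lambda_K)\mathcal A$ has a causal inverse on $\ell_2$, bounded uniformly over $\boldsymbol\Delta$.
2. For some $\epsilon>0$, and for all $\Delta\in\boldsymbol\Delta$ and $d\in\ell_2$,
$$\|e\|^2+\epsilon\|d\|^2\le\gamma_d^2\|d\|^2+\gamma_J^2J^o(\Delta,d).$$

### B. Output Feedback Control Design

Let $\mathcal D$ be the algebra of real matrices $\operatorname{diag}(D_0,D_1\otimes I_{m_1},\dots,D_s\otimes I_{m_s})$, with $D_0$ of size $n_x$ and $D_i$ of size $r_i$. These matrices commute with $\Lambda$. Call $D_0$ the *delay part* and the remainder the *uncertainty part*. Take
$$
X=\begin{bmatrix}X_1&X_2\\X_2^\top&X_3\end{bmatrix},\qquad
W(p,\bar\xi)=-p^\top Yp+2p^\top Z\bar\xi+\bar\xi^\top U\bar\xi, \tag{6}
$$
with all six matrices in $\mathcal D$ and with $X_1,X_3,Y,U$ symmetric.

With $X_+=X$ and $W_+=W$, conditions (C1) and (C2) are strict LMIs on fixed subspaces. Condition (C3) becomes
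$$
\begin{bmatrix}X_1&X_2&-I\\X_2^\top&X_3-U&-Z^\top\\-I&-Z&Y\end{bmatrix}\succ0 .
$$
One further condition is needed.

**(C4)** The uncertainty part of $U$ is positive definite.

**Theorem 3.** Let $\gamma_d\ge0$ and $\gamma_J>0$. If the LMIs (C1)–(C4) in the variables (6) are feasible, then a linear fractional controller with $2n_x$ states and two copies of $\Delta$ achieves $(\gamma_d,\gamma_J)$-regret on $\boldsymbol\Delta$. Conversely, under Assumption 2, the LMIs are feasible whenever a linear fractional controller of any size achieves this regret.

*Proof.* The converse is proved in Appendix C. Assume that the LMIs hold.

For $\theta<1$, replace the current pair by $\big(\theta X,\ \theta W(p/\theta,\bar\xi)\big)$ and keep $(X_+,W_+)=(X,W)$. This replaces $H$ by $\theta H$. Also replace $b$ by $b-\epsilon|d|^2$. Conditions (C1)–(C3) still hold if $1-\theta$ and $\epsilon$ are small. Lemma 2, applied with the slope variable $\theta q$, gives a linear map such that
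$$
\mathcal X(z^+,q^+)+|e|^2+\epsilon|d|^2-b\le\theta\,\mathcal X(z,q). \tag{7}
$$
Here $z=(\xi,\bar\xi)$, and completing squares gives
$$
\mathcal X(z,q)=(\xi+Z\bar\xi)^\top Y^{-1}(\xi+Z\bar\xi)+\bar\xi^\top U\bar\xi+H(z-H^{-1}q).
$$
The delay part of $U$ may be indefinite. To allow for this, also subtract $(1-\theta)\bar\sigma(U)|\bar\xi|^2$ from $b$ before applying Lemma 2, where $\bar\sigma$ denotes the largest singular value. This is another small perturbation. Since $\mathcal X+\bar\sigma(U)|\bar\xi|^2\ge0$, the resulting map satisfies both (7) and
$$
\mathcal X(z^+,q^+)+|e|^2+\epsilon|d|^2-b\le\mathcal X(z,q). \tag{8}
$$

Close the controller with $\Lambda_K=\operatorname{diag}(\Lambda,\Lambda)$. All blocks of $\mathcal X$ lie in $\mathcal D$, so $\mathcal X$ commutes with the copies of $\Lambda$.

The restriction of $\mathcal X$ to $\bar\xi=0$ is positive definite. In the corresponding norm, $\operatorname{diag}(\Lambda,\Lambda_K)$ is a contraction. By (7) with $(\bar\xi,d,\bar u)=0$, the matrix $\mathcal A$ has norm at most $\sqrt\theta$. A Neumann series gives the required causal, uniformly bounded inverse.

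Finally, sum (8) over $\mathbb Z$ along the closed loop and any baseline trajectory. The delay part of $\mathcal X$ cancels. The uncertainty part is positive definite by (C4), so its sum over the inputs of the $\Delta_i$ is at least its sum over their outputs. Hence $\|e\|^2+\epsilon\|d\|^2\le\sum_tb_t$. Take the infimum over baselines. ∎

For the smaller uncertainty sets of [1] and [2], Theorem 3 gives a guaranteed bound for a scheduled controller. That bound may be conservative.

## IV. Examples

In both examples the parameter may change arbitrarily at each step. Optimal levels are understood as infima.

### A. Acting Before the Parameter Is Revealed

Let $d_t,\rho_t\in\mathbb R^2$, $u_t\in\mathbb R$, $\ell=0$ and
$$
x_{t+1}=(d_t,u_t),\qquad e_t=u_{t-1}-\rho_t^\top d_{t-1}.
$$
Assumption 1 holds. The baseline knows $\rho_t$ in advance, so $J^o=0$ and only $\gamma_d$ matters.

*Linear controllers are not optimal.* Let $y=d$, and let $\mathcal P$ be the vertices of an equilateral triangle inscribed in the unit circle. For an impulse at time zero, a linear controller gives $u_0=k^\top d_0$. Some vertex is at distance at least one from $k$, so $\gamma_d\ge1$. The choice $u=0$ attains this level.

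The nonlinear controller
$$u_t=\tfrac12\Big(\max_{\rho\in\mathcal P}\rho^\top d_t+\min_{\rho\in\mathcal P}\rho^\top d_t\Big)$$
gives $|e_{t+1}|\le\frac{\sqrt3}{2}|d_t|$. An impulse parallel to an edge shows that $\sqrt3/2$ is optimal. Non-quadratic functions $W$ are therefore needed in Theorem 1.

*Ordered storage functions are not enough.* Now let $\mathcal P=\{(1,1),(-1,1)\}$ and $y=d^{(1)}$, where superscripts denote components. For any $\gamma_d>1$, put
$$
V=\big(|x^{(3)}-x^{(2)}|+|x^{(1)}|\big)^2,\qquad
X=\gamma_d^2\big(x^{(3)}-x^{(2)}\big)^2+\frac{\gamma_d^2}{\gamma_d^2-1}\big(x^{(1)}\big)^2 .
$$
Then $|e|^2\le V\le X$. With $\delta=0$, (P1) holds, and (P2) holds with $u=d^{(2)}$.

Nevertheless, no controller improves on $\gamma_d=\sqrt2$. The impulses $d_0=(1,\pm1)$ produce the same $u_0$. One of them, with a suitable $\rho_1$, gives $|e_1|\ge2$. The ordering $V\le X$ misses this obstruction, while the convexity condition on $X-V$ fails.

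### B. Integrator with Varying Actuator Gain

Let $x_{t+1}=x_t+\rho_tu_t+d_t$, $e=(x,u)$, $y=x$ and $\rho_t\in[\alpha,\beta]$ with $\alpha>0$. Define
$$\Pi(\rho):=\tfrac12+\sqrt{\tfrac14+\rho^{-2}},\qquad \Pi_\alpha:=\Pi(\alpha),\qquad R:=\frac1{\beta^2\Pi(\beta)}.$$
We show that, for every preview, the optimal competitive ratio $\gamma_C$ satisfies
$$
\gamma_C^2=1+\Pi_\alpha/R=1+\beta^2\,\Pi(\alpha)\,\Pi(\beta). \tag{9}
$$

Let $\gamma_C$ denote the value in (9). Direct calculation gives, for all $\rho\in[\alpha,\beta]$,
$$
\min_u\{\Pi_\alpha(x+\rho u)^2+x^2+u^2\}\le\Pi_\alpha x^2,\qquad
Rs^2\le\min_{x+\rho u=s}\{Rx^2+x^2+u^2\}. \tag{10}
$$
The first is an equality at $\rho=\alpha$, and the second at $\rho=\beta$.

*Upper bound.* Take $\gamma_d=0$, $\gamma_J>\gamma_C$ and $X=V=\gamma_C^2R(x-\bar x)^2-\eta\bar x^2$. Put $c=\gamma_C^2/(\gamma_C^2-1)$, so that $c\Pi_\alpha=\gamma_C^2R$. The form $|e|^2-\gamma_J^2|\bar e|^2-c|e-\bar e|^2$ is negative definite in $(e,\bar e)$.

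For $\eta=0$, apply (10) to $(x-\bar x,u-\bar u)$. The first inequality gives (P2) and the second gives (P1), with a margin in every variable except $d$. A small $\eta>0$ adds a margin in $\bar x^+$, and hence in $d$. Lemma 1 and Theorem 1 now provide a linear controller achieving $(0,\gamma_J)$-regret.

*Lower bound.* Let $\rho_t=\beta$ for $t<0$ and $\rho_t=\alpha$ for $t\ge0$. Let $d$ be a unit impulse at $t=-1$. Every controller has $x_0=1$ and pays at least $\Pi_\alpha$. The baseline can shift $\bar x_0$ to $1+s$ in advance, at cost $Rs^2$. It therefore pays at most
$$\min_s\{Rs^2+\Pi_\alpha(1+s)^2\}=\frac{\Pi_\alpha R}{\Pi_\alpha+R}.$$
The ratio of the two costs is at least $1+\Pi_\alpha/R$, which proves (9).

For $[\alpha,\beta]=[0.01,1]$, every frozen plant has optimal competitive ratio below $1.91$, whereas (9) gives $\gamma_C\approx12.8$. Applying time-invariant regret theory at each parameter value can thus greatly understate the regret.

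## V. Conclusions

This paper characterized the regret achievable by gain-scheduled output feedback against a baseline that knows both the disturbance and the plant. For coercive costs, and with regret bounds understood with a margin, three convex conditions are necessary and sufficient over all causal controllers. They lead to semidefinite programs for polynomial models and to a finite LMI for linear fractional models.

Two questions remain open. Theorem 2 gives no bound on the memory and degree needed for a prescribed accuracy. Also, the necessity in Theorem 3 relies on time-varying operators, so a sharper finite test for time-invariant uncertainty may exist.

## References

[1] J. Liu and P. Seiler, "Robust regret optimal control," arXiv:2307.14297, 2023; *Int. J. Robust Nonlinear Control*, vol. 34, 2024.

[2] J. Liu and P. Seiler, "Robust regret control with uncertainty-dependent baseline," arXiv:2510.21415, 2025.

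[3] G. Goel and B. Hassibi, "Regret-optimal estimation and control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[4] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] O. Sabag, S. Lale, and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[6] A. Martin, L. Furieri, F. Dörfler, J. Lygeros, and G. Ferrari-Trecate, "Regret optimal control for uncertain stochastic systems," *Eur. J. Control*, 2024.

[7] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

[8] A. Packard, "Gain scheduling via linear fractional transformations," *Syst. Control Lett.*, vol. 22, 1994.

[9] P. Apkarian and P. Gahinet, "A convex characterization of gain-scheduled $H_\infty$ controllers," *IEEE Trans. Autom. Control*, vol. 40, 1995.

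[10] J.-W. Lee and G. Dullerud, "Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[11] R. Essick, J.-W. Lee, and G. Dullerud, "Control of linear switched systems with receding horizon modal information," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] J. Ball, J. W. Helton, and M. Walker, "$H_\infty$ control for nonlinear systems with output feedback," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[13] T. Başar and P. Bernhard, *$H_\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[14] M. James and J. Baras, "Robust $H_\infty$ output feedback control for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[15] G. Goel and A. Wierman, "An online algorithm for smoothed regression and LQR control," *AISTATS*, 2019.

[16] C. Scherer, "An efficient solution to multi-objective control problems with LMI objectives," *Syst. Control Lett.*, vol. 40, 2000.

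[17] R. Goebel, A. Teel, T. Hu, and Z. Lin, "Conjugate convex Lyapunov functions for dual linear differential inclusions," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[18] J. C. Willems, "Dissipative dynamical systems, Part I," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[19] J. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[20] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[21] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Syst. Control Lett.*, vol. 28, 1996.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[23] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana Univ. Math. J.*, vol. 42, 1993.

## Appendix

### A. Necessity of the Convex Conditions

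This appendix proves A)→B) in Theorem 1. Let $K$ satisfy (2). All constants below are independent of $\rho$ and of the signals.

*Step 1: a margin in all variables.* Let $(\bar x,\bar u)\in\ell_2$ solve (1) with disturbance $d$ and with its own noise $\bar n$, which vanishes before some time. We claim that
$$
J^o\le C\|d\|^2,\qquad \sqrt{J^o}\le\|\bar e\|+C\|\bar n\|,\qquad \|(\bar x,\bar u)\|\le C\|(\bar e,d,\bar n)\|. \tag{11}
$$
Running $K$ with $d=0$ and noise $\nu$ gives an $\ell_2$ solution with $\|e\|\le\epsilon^{-1/2}\|\nu\|$. The choice $\nu=B_dd$ proves the first bound. Choosing $\nu=\bar n$ and subtracting this solution from $(\bar x,\bar u)$ proves the second. The third follows from Assumption 1.

For small $\eta>0$, the first two bounds give
$$
\gamma_J^2J^o-\tfrac\epsilon2\|d\|^2\le(1-2\eta)\gamma_J^2J^o\le(1-\eta)\gamma_J^2\|\bar e\|^2+C'\|\bar n\|^2 .
$$
Insert this in (2) and use the third bound. We obtain $\delta,M>0$ such that, along the closed loop and any such baseline,
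$$
\sum_t\sigma_t\le\tfrac M2\|(n,\bar n)\|^2. \tag{12}
$$

*Step 2: the cost of reaching a state.* For each $\rho_0\in\mathcal P$, fix one admissible past. Consider an admissible path $\rho_0,\dots,\rho_{k+\ell-1}$.

A *record* is a sequence $r=(y_j,u_j)_{0\le j<k}$ in which the $u_j$ are the replies of $K$ to the $y_j$, with $y_j=0$ for $j<0$. Let $\mathcal R_k$ be the set of nonzero real multiples of records. It contains the zero record. Every member of $\mathcal R_k$ extends to a member of $\mathcal R_{k+1}$ with any prescribed $y_k$.

For $r\in\mathcal R_k$ define
$$
I_r(z):=\inf\Big\{M|z_0|^2+M\sum_{j=0}^{k-1}|z_{j+1}-z_j^+|^2-\sum_{j=0}^{k-1}\sigma_j\Big\}.
$$
The infimum is over all $(z_j,d_j,\bar u_j)_{j<k}$ that produce the measurements in $r$, with the controls in $r$ and with $z_k=z$. Discard any $r$ for which there is no such sequence.

Suppose first that $r$ is a record. A sequence in this infimum is then a closed-loop and baseline trajectory whose noises are its jumps. Subtract $\bar x_k$ from $\bar n_{k-1}$, so that the baseline returns to zero. Keep the baseline at zero and apply no further $d$ or $n$. Then $\sigma_k\ge\delta|x_k|^2$, and $\sigma_j\ge0$ for $j>k$. Hence (12) gives
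$$
I_r(z)\ge\delta|x|^2-M|\bar x|^2. \tag{13}
$$
Since $I_{cr}(cz)=c^2I_r(z)$, this holds for all $r\in\mathcal R_k$.

Each $I_r$ is a partial minimum of a quadratic polynomial over an affine set, and is finite by (13). The quadratic part of the objective and the direction space of the set do not depend on $r$. Therefore $X^k:=I_0$ is a quadratic form, and $X^k-I_r$ is affine for every $r$. Staying at zero until the last jump shows that $X^k(z)\le M|z|^2$.

Define $V^k:=\inf_{r\in\mathcal R_k}I_r$. It is homogeneous, and $X^k-V^k$ is a supremum of affine functions. Thus (P3) holds.

Extending the zero record by $(y,u)=(0,0)$, with no jump, proves (P1) for $X^k$ and $X^{k+1}$. Extending an arbitrary $r$ by the current measurement and its reply proves (P2) for $V^k$ and $V^{k+1}$.

If $K$ is linear, then $\mathcal R_k$ is a subspace. In that case $V^k$ is a finite partial minimum of a quadratic form, and so it is quadratic.

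Lemma 1 now gives pairs $\mathcal C^k[\rho_0,\dots,\rho_{k+\ell-1}]$ such that $\mathcal C^k$ and $\mathcal C^{k+1}$ satisfy (C1)–(C3) at $\rho_k$. Their margin and bound are independent of $k$ and of the path. They are quadratic when $K$ is linear.

*Step 3: finite memory.* Average over the starting time:
$$
(X_t,W_t):=\frac1L\sum_{k=0}^{L-1}\mathcal C^k[\rho_{t-k},\dots,\rho_{t+\ell-1}]. \tag{14}
$$
By convexity, (C1)–(C3) hold at $\rho_t$ for this pair and the next pair
$$\frac1L\sum_{k=0}^{L-1}\mathcal C^{k+1}[\rho_{t-k},\dots,\rho_{t+\ell}].$$
The latter differs from $(X_{t+1},W_{t+1})$ by $(\mathcal C^L-\mathcal C^0)/L$. For large $L$, half the margin in (C1) and (C2) absorbs this difference. Condition (C3) holds for every average. Hence (14) is a certificate. ∎

### B. Semidefinite Approximation

This appendix proves Theorem 2. A certificate of the stated form implies A) by Theorem 1. Conversely, assume A). Take the pairs $\mathcal C^k$ from Appendix A, and fix $L$ large enough for Step 3 to work with half their margin.

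*Step 1: continuous dependence on the parameter.* By uniform continuity of $S$, choose arbitrarily small numbers $0<\eta_0<\dots<\eta_{L+\ell}$ with the following property. If $|\rho-\hat\rho|\le\eta_j$, then $S(\rho)$ and $S(\hat\rho)$ are within Hausdorff distance $\eta_{j+1}/3$.

Given a path $\rho$, generate a random admissible path $\hat\rho$. Draw $\hat\rho_0$ from a fixed finite $\eta_0/3$-net of $\mathcal P$. Draw each later $\hat\rho_j$ from a fixed finite $\eta_j/3$-net of $S(\hat\rho_{j-1})$. In each draw, use probabilities proportional to $\max(0,\eta_j-|\hat\rho_j-\rho_j|)$.

The normalizing sum is at least $\eta_j/3$. Only finitely many paths can occur. The law of $(\hat\rho_0,\dots,\hat\rho_j)$ depends only on $(\rho_0,\dots,\rho_j)$, and does so continuously.

By the rank assumption and Remark 1, the pairs $\mathcal C^k[\hat\rho]$ satisfy the conditions at $\rho_k$ with half their margin. So do their expectations. Using these expectations in (14) gives a certificate of the form $\sum_i\phi_i\cdot(X_i,W_i)$. This is a finite convex combination of fixed pairs, each satisfying (C3), with weights $\phi_i$ that are continuous in the window.

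*Step 2: rational functions.* Complete the square in $x$ to write
$$\Theta_i=(x-T_i\zeta)^\top P_i(x-T_i\zeta)+N_i(\zeta),\qquad P_i\succ0 .$$
Here $N_i$ is a quadratic form minus $W_i$. It is homogeneous and strongly convex, and hence is the square of a norm.

Choose a finite net $\{l_j\}$ of the dual unit ball. Then $N_i$ is approximated uniformly on the sphere by
$$\Big(\sum_j(l_j^\top\zeta)^{2k}\Big)^{1/k}+\kappa|\zeta|^2$$
for a fine net, large $k$ and small $\kappa>0$. Away from the origin, this function is smooth and has positive definite Hessian. Approximate it in $C^2$ on the sphere by an even polynomial, and extend homogeneously.

This replaces $W_i$ by a nearby function $\pi_i(\zeta)/|\zeta|^{2m}$, for which $\Theta_i$ has positive definite Hessian whenever $\zeta\ne0$. Finally, approximate the weights $\phi_i$ uniformly by polynomials. All strict inequalities persist.

*Step 3: sums of squares.* Restrict (C1) and (C2) to unit vectors. Write each argument of $W$ in (C2) as $\tau\zeta$, with $|\zeta|=1$ and $\tau$ bounded, so that the value of $W$ is $\tau^2\pi(\zeta)$. Express (C3) as positivity of the Hessian on unit directions at $|\zeta|=1$. By homogeneity and continuity, this implies strong convexity everywhere.

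Each condition now states that a polynomial, affine in the unknown coefficients, is positive on a compact set $\{g_j\ge0\}$. Add a redundant ball constraint to this description. Putinar's theorem [23] states that every polynomial positive on such a set equals $s_0+\sum_js_jg_j$, with each $s_j$ a sum of squares. Apply it after subtracting a small positive margin. For fixed degrees, these identities are semidefinite constraints. ∎

### C. Necessity for Linear Fractional Models

This appendix proves the converse in Theorem 3. Fix a controller satisfying Definition 3. Put $\psi=(\xi,\bar\xi,q)$ and $\omega=(\psi,d,\bar u)$. Then $\psi^+$, $u$, $e$ and $\bar e$ are linear in $\omega$. Let $\hat\Lambda=\operatorname{diag}(\Lambda,\Lambda,\Lambda_K)$.

For any $\omega\in\ell_2$, regard $\psi-\hat\Lambda\psi^+$ as noise. By uniform stability, $(\xi,q)$ differs from the true response to $d$ by at most a constant times this noise. The true response has norm at most $C\|d\|$. The three bounds (11) follow as before, using Assumption 2. The argument for (12) therefore gives $\delta,M>0$ such that
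$$
\sum_t\big(|e_t|^2-b_t\big)+\delta\|\omega\|^2\le M\|\psi-\hat\Lambda\psi^+\|^2 \tag{15}
$$
for all $\omega\in\ell_2$ and all $\Delta\in\boldsymbol\Delta$.

Group the components of $\psi$ by block. Call a form $\mathcal X$ a *scaling* if
$$\mathcal X=\operatorname{diag}(\mathcal X_0,\ \mathcal X_1\otimes I_{m_1},\dots,\mathcal X_s\otimes I_{m_s}),$$
with $\mathcal X_0$ symmetric and $\mathcal X_i\succ0$ for $i\ge1$.

**Lemma 3.** If (15) holds, then some scaling satisfies
$$
\mathcal X(\psi^+)-\mathcal X(\psi)+|e|^2-b<0\quad\text{for every vector }\omega\ne0. \tag{16}
$$

*Proof.* Suppose not. Separate these quadratic forms from the negative definite cone. This gives a nonzero matrix $\Omega=[\omega^1\cdots\omega^N]$ such that, for every scaling, the left side of (16) has nonnegative sum over the columns of $\Omega$.

Letting the scaling tend to zero, and enlarging its blocks one at a time, yields three facts.

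1. The sum of $|e|^2-b$ over the columns is nonnegative.
2. Let $\Psi$ and $\Psi^+$ be the matrices of delay components of $\psi$ and $\psi^+$. Then $\Psi^+(\Psi^+)^\top=\Psi\Psi^\top$, so $\Psi^+=\Psi O$ for some orthogonal matrix $O$.
3. For each $i$, sum over the columns the Gram matrix of the inputs to the copies of $\Delta_i$. This sum dominates the corresponding Gram matrix of the outputs.

For $j=1,\dots,N$, form a piece of signal of length $T$ whose value at time $t=0,\dots,T-1$ is column $j$ of $\Omega O^t$. By fact 2, each piece satisfies the delay equation except at its ends.

Concatenate the $N$ pieces into a *segment*. Over a segment, $\sum_t\omega_t\omega_t^\top=T\,\Omega\Omega^\top$, so facts 1 and 3 hold for the segment. By fact 3, for each $i$ a single contraction $\Gamma_i$ on $\mathbb R^{m_iNT}$ maps the input segment of every copy of $\Delta_i$ to its output segment.

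Let $\omega$ consist of $T$ consecutive repetitions of this segment, and be zero elsewhere. Let $\Delta_i$ apply $\Gamma_i$ to each block of $NT$ samples and deliver the result during the next block. This is a causal linear contraction.

The residual $\psi-\hat\Lambda\psi^+$ arises only at the $O(T)$ ends of pieces, in the first segment, and in the block after the last segment. Its squared norm is thus $O(T)$. But the left side of (15) is at least $\delta T^2\operatorname{tr}(\Omega\Omega^\top)$. This is a contradiction for large $T$. ∎

Take a scaling satisfying (16). Set $\bar\xi$, $d$, $\bar u$ and the uncertainty components of $(\xi,q)$ to zero. Then (16) gives a strict Lyapunov inequality for the closed-loop state matrix at $\Delta=0$. That matrix is Schur stable by Definition 3. Hence $\mathcal X$ is positive definite on the subspace $\bar\xi=0$.

Define
$$X(z):=\mathcal X(z,0),\qquad V(z):=\min_q\mathcal X(z,q).$$
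These are quadratic forms with $V\le X$ and $V(\xi,0)>0$ for $\xi\ne0$, so (P3) holds. If $q=0$ and $y=0$, then $q^+=0$ and $u=0$, so (16) gives (P1). Choosing the minimizing $q$, and the control that it produces, gives (P2).

Lemma 1 now yields (C1)–(C3). Schur complements preserve the block structure, so the resulting matrices lie in $\mathcal D$. Finally,
$$\bar\xi^\top U\bar\xi=\min_{\xi,q}\mathcal X(\xi,\bar\xi,q).$$
The uncertainty part of $U$ is therefore a Schur complement of a positive definite matrix, which proves (C4). ∎
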